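# Optimal Utility in Wireless Backhaul Trees in Polynomial Time with Relaxed Service Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission control and link scheduling in a wireless backhaul tree in which links into the same node interfere. Flows are fluid, have arbitrary rates and utilities, and share a hard end-to-end deadline $\tau$. For every fixed $\epsilon>0$, we give a polynomial-time algorithm that earns at least the largest utility attainable by any scheduling policy. Each admitted flow is guaranteed a $1-\epsilon$ fraction of its rate and the deadline $(2+\epsilon)\tau+O(D/\epsilon)$, where $D\le\tau$ is the depth of the tree. The depth, degrees and link capacities need not be bounded. Unless P = NP, no polynomial-time algorithm earns this utility with exact rates, or with the exact deadline. We also determine the loss in the existing approach, which bounds delay by summing inter-scheduling times. With $N$ flows and a constant-factor loss in rate, that approach must stretch deadlines by $\Theta(\log\log N)$ in the worst case to match the optimal utility.

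## I. Introduction

Real-time control and inference depend on networks that deliver every packet on time. An operator that sells such guarantees over a wireless backhaul must choose which service level agreements (SLAs) to accept, and then schedule interfering links to honor them. Without deadlines, feasibility on a tree is described by one linear inequality per node. With deadlines, it also depends on the order of transmissions at every node, and on how bursts created at one hop fit through the capacities of later hops.

In this work we ask whether an efficient algorithm can compete with the best of all policies on an arbitrary backhaul tree.

Network utility maximization goes back to Kelly, Maulloo and Tan [1]. Deadlines have been studied through the fraction of packets delivered on time, in single-hop [2] and multi-hop [3], [4] networks. Worst-case delay in multi-hop TDMA networks can be controlled by ordering transmissions within a frame [5]. Jones and Modiano [6], [7] obtain hard guarantees by bounding the time between activations of each link and adding these bounds along a route.

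Meeting such bounds at one node is the pinwheel scheduling problem [8]. Density at most $5/6$ suffices for schedulability [9], but the general problem is strongly NP-hard [10] and PSPACE-complete [11]. Kleinberg and Mishra [12] give an approximation scheme that stretches the periods by $1+\epsilon$. These results concern a single node, without capacities or admission decisions.

Our starting point is the backhaul problem of Jones and Modiano [13]. They show that round-robin scheduling is optimal for both rate and delay on symmetric trees. For general trees, their $DSUM$ algorithm solves mixed-integer programs at each node, and optimizes over the inter-scheduling times that their pinwheel scheduler can realize. It has no polynomial bound on its running time, and no guarantee against policies outside that class.

We provide both. Our setting is the tree and interference model of [13], with fluid traffic, a common deadline $\tau$, and flow-specific rates and utilities. For each fixed $\epsilon>0$, our algorithm runs in polynomial time and admits flows whose utility is at least the optimum over all policies. It serves them at a $1-\epsilon$ fraction of their rates with deadline $(2+\epsilon)\tau+O(D/\epsilon)$, where $D\le\tau$ is the depth (Theorem 3). It uses a cyclic link schedule and oldest-first service in place of fixed per-flow slices. Neither the rate relaxation nor the deadline relaxation can be removed unless P = NP (Theorem 4). To our knowledge, no earlier polynomial-time algorithm matches the optimal utility with losses in rate and deadline that are independent of the size of the tree.

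The main difficulty is that a subtree affects the rest of the network through an entire backlog curve. Such a curve needs about $\log n$ time points on a tree with $n$ nodes. A dynamic program of polynomial size can therefore spend only about a constant number of bits per point, while rounding errors accumulate over all levels of the tree. We show that, after a small delay is added, most errors influence only a few levels. High precision is then needed at very few points.

Section II defines the model. Section III shows that inter-scheduling conditions lose a factor $\Theta(\log\log N)$ in the deadline, so a different description of schedules is needed. Section IV gives that description, and Section V proves the rounding result. Section VI presents the algorithm and the main theorem.

## II. System Model

The network is a rooted tree with $n$ nodes, $N$ leaves and depth $D$. Node $v$ has parent $p(v)$, children $\mathcal C_v$, depth $d(v)$, and $n_v$ leaves in its subtree. We call the link from $v$ to $p(v)$ *link $v$*. Its capacity is $c_v>0$.

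Slot $t$ is the time interval $[t,t+1)$. In each slot, every node may activate at most one link from its children. An active link $v$ forwards up to $c_v$ units of the traffic present at $v$ at the start of the slot. As in [13], links are error-free, and a node may send and receive in the same slot. As in [7], traffic is fluid and the time horizon is infinite.

Each leaf $i$ is a flow with rate $\lambda_i>0$, utility $w_i>0$, and route $\mathcal T^{(i)}$ to the root. The deadline $\tau$ is a positive integer, the other data are rational, and all numbers are given in binary. A policy *supports* a set of flows $\mathcal F$ if the following holds: whenever each $i\in\mathcal F$ generates at most $\lambda_i$ units at each integer time $t\ge0$, the traffic generated at time $t$ reaches the root by time $t+\tau$. Our benchmark is

$$
\mathrm{OPT}=\max\Big\{\sum_{i\in\mathcal F}w_i:\ \text{some policy supports }\mathcal F\Big\}.
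$$

The policy may be adaptive and aperiodic, may know future arrivals, and may divide link capacity among flows in any way.

Given $\mathcal F$, we write $\Lambda_v$ for the total rate of the flows of $\mathcal F$ that use link $v$. Logarithms are in base two, and $z^+=\max\{z,0\}$.

### A. Preliminary Results

The following elementary lemma lets us dispose of very large deadlines.

**Lemma 1.** *If $\mathcal F$ can be supported with some finite deadline, then at every node $p$,*

$$
\sum_{v\in\mathcal C_p}\Lambda_v/c_v\le1. \tag{1}
$$

*If (1) holds and $1/\epsilon$ is an integer, then $\mathcal F$ can be supported at rates $(1-\epsilon)\lambda_i$ with deadline $(D+1)N/\epsilon$.*

*Proof.* Under arrivals at full rate, link $v$ must be active in at least a $\Lambda_v/c_v$ fraction of slots in the long run. This gives (1). For the second claim, use frames of $N/\epsilon$ slots and give link $v$ exactly $\lceil(1-\epsilon)(\Lambda_v/c_v)N/\epsilon\rceil$ slots per frame. These slots fit by (1). The traffic generated in one frame can then advance one hop in each later frame. ∎

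Positive integers $(k_v)$ are *schedulable* if the links can be activated one at a time so that each link $v$ is active in every $k_v$ consecutive slots. This requires $\sum_v1/k_v\le1$. The same inequality is sufficient when all $k_v$ are powers of two [8].

We call $\mathcal F$ *certified* at rates $\lambda_i$ and deadlines $\tau_i$ if the links it uses have integers $k_v$, schedulable at every node, such that

$$
k_v\Lambda_v\le c_v\ \text{ for each such link},\qquad \sum_{v\in\mathcal T^{(i)}}k_v\le\tau_i\ \text{ for each }i\in\mathcal F. \tag{2}
$$

These are the sufficient conditions used in [6], [13]. Every set returned by $DSUM$ is certified.

## III. The Limits of Inter-Scheduling Conditions

We first compare (2) with arbitrary policies. The conditions have an approximate converse, even when each flow has its own deadline.

**Theorem 1.** *Suppose some policy supports $\mathcal F$ at rates $\lambda_i$ and integer deadlines $\tau_i$. Let $L_0=\log(2N)$. Then $\mathcal F$ is certified at rates $\lambda_i/8$ and deadlines $16\big(2+\ln(1+2L_0)\big)\tau_i$.*

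*Proof.* Restrict the tree to the routes of $\mathcal F$, and run the policy with arrivals at full rate. Let $\tau_v$ be the smallest deadline in the subtree of $v$. Link $v$ is active in every $\tau_v$ consecutive slots, so $\sum_{v\in\mathcal C_p}1/\tau_v\le1$.

We extract an ordering of the kind used in tree broadcasting [14]. Put $t_{\rm root}=\max_i\tau_i$. Going down the tree, let $t_v$ be the last slot before $t_{p(v)}$ in which link $v$ is active. The traffic that flow $i$ generates at time $t_{\rm root}-\tau_i$ arrives by $t_{\rm root}$. By induction down its route, it crosses each link $v$ no later than slot $t_v$, and in particular these slots exist. Thus the numbers $\rho_v=t_{p(v)}-t_v$ are distinct positive integers among siblings, and

$$
\sum_{v\in\mathcal T^{(i)}}\rho_v\le\tau_i .
$$

In particular, $\rho_v\le\tau_v$. For $v\in\mathcal C_p$, define

$$
q_v=\frac{\Lambda_v}{c_v}+\frac1{\tau_v}+\frac{n_v}{n_p}+\frac{\mathbf 1\{\tau_v<2\tau_p\}}{(\rho_v+\tau_p/L_0)\ln(1+2L_0)}.
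$$

Each of the four terms sums to at most one over $\mathcal C_p$. For the last term, this follows from $\sum_{\rho=1}^{2\tau_p}(\rho+\tau_p/L_0)^{-1}\le\ln(1+2L_0)$.

Let $k_v$ be the largest power of two not exceeding $8/q_v$. Then $\sum_{v\in\mathcal C_p}1/k_v\le1$, so these integers are schedulable. Also $k_v\Lambda_v/8\le c_v$.

Now split the route of flow $i$ into three kinds of links, writing $p=p(v)$.

- Links with $n_v\ge n_p/2$ have $k_v\le16$, and the route has at most $\tau_i$ links.
- Other links with $\tau_v\ge2\tau_p$ have $k_v\le8\tau_v$. Their values $\tau_v$ grow geometrically toward the leaf, so they contribute at most $16\tau_i$.
- At most $L_0$ links remain. Each has $k_v\le8(\rho_v+\tau_i/L_0)\ln(1+2L_0)$, so they contribute at most $16\tau_i\ln(1+2L_0)$.

Adding the three bounds proves the theorem. ∎

The factor $\log\log N$ is unavoidable, even for the identical SLAs of [13].

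**Theorem 2.** *Let $\beta\ge1$ be an integer and let $\Delta=2^{1120\beta}$. There are arbitrarily large instances with $N$ identical unit-utility flows, all at the same depth, such that $\mathrm{OPT}\ge N/2$, while every set certified with deadline $\beta\tau$, at any rates, has at most $N^{1-1/\Delta}$ flows. One such instance has $\log\log N=\Theta(\beta)$ and $N^{1/\Delta}\ge\Delta^2$.*

*Proof.* Put $q=\log\Delta$ and take any integer $\ell\ge\Delta$. Start with a complete $\Delta$-ary tree of depth $\ell$, and label the children of each node $1,\dots,\Delta$. Let $\mu(\rho)=4^{q-\lceil\log\rho\rceil}$. Below the node with labels $(\rho_1,\dots,\rho_\ell)$, attach a complete binary tree with $\prod_j\mu(\rho_j)$ leaves, and extend its leaves by paths to relative depth $2q\ell$. Use labels $1$ and $2$ in the attached trees. All rates are $1$, all capacities are $N\Delta$, and $\tau=7q\ell$.

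Here $N=Z^\ell$, where $Z=\sum_\rho\mu(\rho)\in[\Delta^2,2\Delta^2]$. For a uniformly random flow, the first $\ell$ labels are independent, with

$$
\frac1{8\rho^2}\le\Pr(\rho_j=\rho)\le\frac1{\rho^2}.
$$

Let $H=\sum_{\rho\le\Delta}1/\rho$, so that $q\ln2\le H\le q$. Since $\mathbb E\rho_j\le q$, at least half of the flows have $\sum_{j\le\ell}\rho_j\le2q\ell$. The labels on their full routes sum to at most $6q\ell$.

Activate a link whose labels from the root sum to $s$ in the slots congruent to $-s$ modulo $\Delta$. Siblings do not conflict, and each activation empties its queue. Traffic waits fewer than $\Delta$ slots at its source. After crossing a link with label $\rho$, it crosses the next link $\rho$ slots later. The flows above therefore have delay at most $\Delta+6q\ell\le\tau$, so $\mathrm{OPT}\ge N/2$.

Now take any certified set. Put $\tilde k_v=\min\{k_v,\Delta\}$, with $\tilde k_v=\Delta$ on unused links. At each node in the first $\ell$ levels, $\sum1/\tilde k_v\le2$ over its children. Conditional on the random flow lying below that node, Cauchy–Schwarz gives, for the next link,

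$$
\mathbb E\tilde k\ge\frac12\Big(\sum_\rho\sqrt{\Pr(\rho)}\Big)^2\ge\frac{H^2}{16}\ge\frac{q^2}{40}.
$$

(This comparison of a mean rank with a squared sum of square roots also underlies Arıkan's guessing inequality [15].) Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-\tilde k/\Delta}$ is at most $e^{-q^2/(80\Delta)}$. By Markov's inequality, the fraction of flows certified with deadline $\beta\tau$ is at most

$$
\exp\Big(\frac{7\beta q\ell}{\Delta}-\frac{q^2\ell}{80\Delta}\Big)=\exp\Big(-\frac{q^2\ell}{160\Delta}\Big)\le N^{-1/\Delta},
$$

where we used $\ln N\le2q\ell$. Taking $\ell=\Delta$ gives the last claim. ∎

Thus, at any constant deadline stretch, conditions (2) can lose a polynomial factor in utility, even with an exact pinwheel scheduler. To avoid this loss, we must account for how activations at successive hops line up in time.

## IV. Block Plans

We describe a schedule by the number of activations each link receives in each block of $u$ slots. From now on $1/\epsilon\ge10$ is an integer and

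$$
D\le\tau\le n^2/\epsilon. \tag{3}
$$

Section VI arranges (3) by preprocessing.

Let $L=\log(2N\tau)$. Let $u$ be the largest integer in $[2,\tau]$ with $uL\le\epsilon^2\tau\log u$, or $u=1$ if there is none. Put $r_v=n_{p(v)}/n_v$.

**Lemma 2.** *We have $u\le\max\{1,\epsilon^2\tau\}$ and $(\tau/u)\log(u+1)\le2L/\epsilon^2$. On every route,*

$$
\sum_{v\in\mathcal T^{(i)}}\min\{r_v,u\}\le D+\epsilon^2\tau. \tag{4}
$$

*Proof.* The first claim follows from $\log u\le L$. Maximality gives $(u+1)L>\epsilon^2\tau\log(u+1)$, which also holds trivially when $\tau=1$. This implies the second claim.

Inequality (4) is immediate if $u=1$. Otherwise, convexity of $x\mapsto2^x$ gives $\min\{r,u\}\le1+u\log r/\log u$ for all $r\ge1$. The product of the $r_v$ along a route is $N$, so the sum is at most $D+uL/\log u$. ∎

Define

$$
\bar\tau=\lceil\tau/u\rceil,\quad b=\lceil\epsilon\bar\tau\rceil,\quad K=\epsilon^{-2},\quad \delta_j=(j+1)b+\bar\tau,\quad T=\delta_K.
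$$

Then $T=O(\bar\tau/\epsilon+\epsilon^{-2})$, and Lemma 2 gives

$$
T\log(u+1)=O(L/\epsilon^3). \tag{5}
$$

A *curve* is a nonnegative, nonincreasing function on $\{0,\dots,T\}$. A *plan* for $\mathcal F$ gives each link $v$ nonnegative integers $x_v(1),\dots,x_v(T)$ and curves $g_v^1,\dots,g_v^K$ such that, for all $j$ and $t$:

- **(B1)** $\sum_{v\in\mathcal C_p}x_v(t)\le u$ at every node $p$.
- **(B2)** $g_v^j(t-1)-g_v^j(t)\le(1+\epsilon)c_vx_v(t)$ on every link $v$.
- **(B3)** $g_v^j(t)\ge\sum_{v'\in\mathcal C_v}g_{v'}^j(t)$ on every link $v$.
- **(B4)** $g_i^j(t)\ge\lambda_iu(jb-t)^+$ for every $i\in\mathcal F$.
- **(B5)** $g_v^j(\delta_j)=0$ for the children of the root, and hence on every link.

The value $g_v^j(t)$ bounds how much of the traffic generated in the first $jb$ blocks must still cross link $v$ after block $t$. Counting backlog over a whole subtree is analogous to echelon stock in inventory theory [16]. Note that a plan allows traffic to cross many links in a single block.

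**Lemma 3.** *Suppose some policy supports $\mathcal F$, and put $m_v=Kbu\Lambda_v$. Then $\mathcal F$ has a plan in which (B2) holds without the factor $1+\epsilon$, $g_v^j(\delta_j-b)=0$, and $g_v^j\le m_v\le uTc_v$.*

*Proof.* Run the policy with arrivals at full rate. Let $x_v(t)$ count the activations of link $v$ during $[(t-1)u,tu)$. Among the traffic that flows using link $v$ generate before time $jbu$, let $g_v^j(t)$ be the amount that has not crossed $v$ by time $tu$. This includes traffic not yet generated.

Conditions (B1)–(B4) and $g_v^j\le m_v$ follow directly. All this traffic is delivered by time $(jb+\bar\tau)u$, so $g_v^j(\delta_j-b)=0$. In particular, $m_v$ units cross link $v$ within $uT$ slots, so $m_v\le uTc_v$. ∎

### A. Executing a Plan

Waiting one block at every hop would add $Du$ slots of delay, which can be far larger than $\tau$. We instead spread out the activations of links that lead to many leaves, so that the added delay is governed by (4). Tracking a fluid schedule by discrete transmissions is a familiar technique from fair queueing [17]. Here each link must stay ahead of its fluid schedule, so that a slow link never holds up the traffic of its siblings.

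**Lemma 4.** *From any plan for $\mathcal F$, one can compute in polynomial time a cyclic link schedule with the following property. If active links forward their oldest traffic first, then $\mathcal F$ is supported at rates $(1-9\epsilon)\lambda_i$ with deadline $(2+O(\epsilon))\tau+O(D/\epsilon)$.*

*Proof.* **Step 1: jobs.** Let $U=u/(1-4\epsilon)$, and let block $t$ occupy $[(t-1)U,tU]$. Define $\tilde g_v^j$ on $[0,TU]$ by linear interpolation between the values $\tilde g_v^j(tU)=g_v^j(t)/(1+\epsilon)$. Put

$$
\omega_v=\big\lceil\min\{r_v,u\}/\epsilon\big\rceil .
$$

For each link $v$, divide block $t$ into $x_v(t)$ equal *segments*, with none if $x_v(t)=0$. If $r_v<u$, also cut the segments at all multiples of $\omega_v$. Call the resulting intervals the *jobs* of $v$. Each job has length at most $\omega_v$, since $U\le u/\epsilon$. By (B2), $\tilde g_v^j$ drops by at most $c_v$ during a job and is constant outside the jobs.

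**Step 2: slots.** We claim that the jobs of the children of any node can be given distinct slots, so that a job $[s,e]$ of link $v$ gets a slot inside its window $[\lfloor s\rfloor-\omega_v,\lfloor s\rfloor]$. By Hall's theorem, it suffices to show that each interval $[t_0,t_0+\ell]$ with integer endpoints contains at most $\ell$ windows.

A job whose window lies in this interval has $\omega_v\le\ell$ and starts in $X=[t_0+1,t_0+\ell+1)$. Its starting point is either the start of a segment or a cut point. We count these points.

- Give link $v$ density $x_v(t)/U$ during block $t$. Each segment then has mass one, and the total density is at most $u/U$ by (B1). So at most $(1-4\epsilon)\ell$ segments lie in the closure of $X$.
- Each link has at most one other segment that starts in $X$. Such a segment contains the right endpoint of $X$ in its interior. All of them lie in one block, so there are at most $u$. If a link with $r_v\ge u$ has $\omega_v\le\ell$, then $u\le\epsilon\ell$. Links with $r_v\ge u$ therefore add at most $\epsilon\ell$ jobs.
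- A link with $r_v<u$ and $\omega_v\le\ell$ adds at most one such segment and $\ell/\omega_v+1$ cut points. This is at most $3\ell/\omega_v\le3\epsilon\ell/r_v$. Since $\sum1/r_v=1$ over siblings, these links add at most $3\epsilon\ell$ jobs.

The total is at most $\ell$, which proves the claim. Bipartite matching finds the slots. The windows of one link have equal length, so we may sort its slots to follow the order of its jobs.

**Step 3: the cyclic schedule.** All assigned slots lie in $[-u/\epsilon,TU]$. They are therefore distinct modulo $P=\lceil TU\rceil+u/\epsilon$. Let $\Theta$ be the largest sum of $3\omega_v$ along a route. By (4),

$$
\Theta\le3\epsilon\tau+6D/\epsilon .
$$

Define integer offsets by

$$
o_{\rm root}=\lceil P-KbU\rceil+\Theta,\qquad o_v=o_{p(v)}-3\omega_v .
$$

All offsets are at least $P-KbU\ge0$. If a job of link $v$ was given slot $y$, activate $v$ in slot $o_{p(v)}+y$, and repeat with period $P$. Siblings do not conflict. For a job $[s,e]$ we have $\lfloor s\rfloor-\omega_v\ge e-3\omega_v$, so

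$$
\text{its activation starts no earlier than }o_v+e\text{ and ends by }o_{p(v)}+s. \tag{6}
$$

**Step 4: backlogs.** Let each flow $i\in\mathcal F$ generate at most

$$
\lambda_i'=\frac{\lambda_iKbu}{(1+\epsilon)P}
$$

units per slot. Consider first the traffic generated during $[0,P)$. Its *$j$-th prefix* is the part generated at times $t$ with $t+1\le jP/K$. Fix $j$. Let $Q_v(t)$ be the amount of this prefix, generated or not, that must still cross link $v$ at time $t$. Let $Y_v(t)$ be the part of it that has not yet reached node $v$. We prove, from the leaves upward, that for $s\in[0,TU]$,

$$
Y_v(o_v+s)\le\tilde g_v^j(s),\qquad Q_v(o_{p(v)}+s)\le\tilde g_v^j(s). \tag{7}
$$

At a leaf $i\in\mathcal F$, condition (B4) gives

$$
Y_i(o_i+s)\le\lambda_i'\Big(\frac{jP}K-o_i-s\Big)^+\le\lambda_i'\Big(\frac{jP}K-\frac{sP}{KbU}\Big)^+=\frac{\lambda_iu(jb-s/U)^+}{1+\epsilon}\le\tilde g_i^j(s).
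$$

The second inequality uses $o_i\ge P-KbU$, and both of its sides vanish if $s>KbU$. Other leaves have no traffic. At an internal node, the first inequality of (7) follows from (B3) and the second inequality at its children.

For the second inequality, note that initially $Q_v\le\tilde g_v^j(0)$, by (B3) and (B4). Suppose $Q_v\le\tilde g_v^j(s)$ before the activation for job $[s,e]$. By (6), $Y_v\le\tilde g_v^j(e)$ at that moment. Oldest-first service gives the prefix priority, so afterward

$$
Q_v\le\max\{\tilde g_v^j(s)-c_v,\ \tilde g_v^j(e)\}=\tilde g_v^j(e).
$$

The curve is constant outside the jobs, so this argument applies to each job in turn. By (6), every job starting at or before $s$ has been executed by time $o_{p(v)}+s$. This proves (7).

Taking $j=K$, all traffic of the first period has crossed link $v$ once its last job is executed. That traffic cannot delay the next repetition of the jobs. By induction, the same argument applies to every period.

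**Step 5: rate and delay.** We have $\bar\tau\le\epsilon Kb$, $b=\epsilon^2Kb$, and $1+u/\epsilon\le2\epsilon Kbu$. Hence $P\le(1+4\epsilon)KbU$, and

$$
\lambda_i'\ge\frac{1-4\epsilon}{(1+\epsilon)(1+4\epsilon)}\lambda_i\ge(1-9\epsilon)\lambda_i .
$$

Traffic generated at time $t\in[0,P)$ belongs to prefix $j=\lceil(t+1)K/P\rceil$, and $t+1>(j-1)bU$. By (7) and (B5), it is delivered by time $o_{\rm root}+\delta_jU$. Its delay is at most

$$
o_{\rm root}+(2b+\bar\tau)U+1\le(2\bar\tau+3b)U+u/\epsilon+\Theta+3 .
$$

Finally, $(2\bar\tau+3b)u\le(2+3\epsilon)\tau+6u$ and $u\le\max\{1,\epsilon^2\tau\}$. The stated deadline follows. ∎

## V. Rounding Backlog Curves

It remains to search over plans. We will show that their curves can be taken from a family of polynomial size. Put

$$
R=u/\epsilon,\qquad \eta=\frac1{RT},\qquad B=4^{T+1}D^2N^2(270Ru)^{2T}.
$$

A curve $g$ is *short at scale $M>0$* if

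$$
g(t)=\min_{s\in S,\ s\le t}\ \eta M\Big(z_s+\frac{\xi_s}{A_s}\Big),
$$

where:

- $0\in S\subseteq\{0,\dots,T\}$;
- $(z_s)_{s\in S}$ is a nonincreasing sequence of integers in $[0,2/\eta]$;
- the $A_s$ are positive integers with $\prod_{s\in S}A_s\le B$;
- the $\xi_s$ are integers with $0\le\xi_s<3A_s$.

The number $A_s$ is the precision at time $s$. Individual points may be very precise, but the product of the precisions is bounded. The zero curve is short at every scale.

**Lemma 5.** *At each scale there are $n^{O(\epsilon^{-4})}$ short curves, and their descriptions can be listed in that time.*

*Proof.* There are $2^T$ sets $S$. For each one, the number of sequences $(z_s)$ is at most

$$
\binom{2RT+T+1}{T+1}\le\big(e(2R+1)\big)^{T+1}.
$$

The number of sequences $(A_s)$ is at most $B^2\big(\sum_{a\ge1}a^{-2}\big)^{|S|}\le2^{T+1}B^2$. Each allows at most $3^{T+1}B$ sequences $(\xi_s)$. The total is $n^{O(1)}R^{O(T)}$, and direct enumeration lists them all. By (3) and (5),

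$$
T\log R=O\big(\epsilon^{-3}\log(1/\epsilon)\log(n/\epsilon)\big)=O(\epsilon^{-4}\log n).\qquad∎
$$

We also need to add up the curves of many siblings, two at a time. Fix an order on the children of each node, and call a nonempty set of consecutive siblings a *group*. A *merge tree* is a tree of groups whose root is $\mathcal C_{\rm root}$ and in which:

- a group with at least two members has two children that partition it;
- a singleton $\{v\}$ has the one child $\mathcal C_v$, or no child if $v$ is a leaf.

We write $J\prec I$ when $J$ is a child of $I$ in the merge tree.

**Lemma 6.** *Suppose some policy supports $\mathcal F$. Then there are activation counts, a merge tree, and curves $g_I^1,\dots,g_I^K$ for each of its groups $I$, with the following properties.*

1. *The counts and the curves of the singletons form a plan for $\mathcal F$.*
2. *We have $g_I^j\ge\sum_{J\prec I}g_J^j$ and $g_I^j(\delta_j)=0$ for all $I$ and $j$.*
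3. *For each $I$, the $K$ curves are short at a common scale $M_I$, which is a power of two in $[Kbu\min_i\lambda_i/2,\ Kbu\sum_i\lambda_i]$.*

*Proof.* Start with the plan of Lemma 3. The counts, merge tree and precisions constructed below do not depend on $j$, so we fix $j$ and omit it. Extend the plan by $x_v(t)=0$ and $g_v(t)=g_v(0)$ for $t\le0$.

**Step 1: add delay at selected depths.** For $1\le d\le D$, let $\kappa(d)$ be the largest $k\ge1$ such that $R4^k$ divides $d$, or $0$ if there is none. Put

$$
\sigma_d=\sum_{d'=d}^{D}\big(2^{\kappa(d')}-1\big).
$$

These delays are small:

$$
\sigma_d\le\sum_{k\ge1}2^k\frac{D}{R4^k}=\frac DR\le b. \tag{8}
$$

Define $x_v'(t)=x_v(t-\sigma_{d(v)})$ and $g_v'(t)=g_v(t-\sigma_{d(v)})$. Siblings are shifted equally, so (B1) still holds. So do (B2), without the factor $1+\epsilon$, and (B4). By (8), $g_v'(\delta_j)=0$.

For a group $I$, put $g_I'=\sum_{v\in I}g_v'$ and $m_I=\sum_{v\in I}m_v$. Let $S_I$ consist of $0$ and all blocks $t\le T$ in which $x_v'(t)>0$ for some $v\in I$. Let $\pi_I(t)$ be the largest element of $S_I$ not exceeding $t$. Curves drop only in active blocks, so

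$$
g_I'(t)=g_I'(\pi_I(t)). \tag{9}
$$

**Step 2: choose the merge tree.** Give each link a weight equal to its number of active blocks. A full set of siblings has weight at most $uT$, by (B1). We split it by weight bisection, as for nearly optimal search trees [18]. Choose a member $v$ such that the members on each side of it have at most half of the total weight. With at most two binary splits, separate the left part, $\{v\}$, and the right part, omitting empty parts. Then recurse on the left and right parts.

Let $h(I)$ be the depth of $I$ within this splitting of its sibling set, starting from $1$ for the full set. Then $h(I)\le N$, and the weight of $I$ is at most $uT\,2^{-(h(I)-3)/2}$.

Let $y=|S_I|-1$. It is at most $T$ and at most the weight of $I$. If $y\ge1$, then

$$
h(I)\le3+2\log(uT/y)\le3uT/y .
$$

Since $(T/y)^y\le e^T$, we obtain the following bound, which is also true when $y=0$:

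$$
h(I)^{|S_I|}\le N(9u)^T. \tag{10}
$$

**Step 3: trace the dependence between values.** For $J\prec I$, define a map $\psi_J:S_I\to S_J$ as follows. If $I$ has at least two members, let $\psi_J(s)=\pi_J(s)$. If $I=\{v\}$ and $J=\mathcal C_v$, let

$$
\psi_J(s)=\pi_J\big(2^k\lfloor s/2^k\rfloor\big),\qquad k=\kappa(d(v)).
$$

We call the second case a *link step*. In both cases,

$$
g_I'(s)\ge\sum_{J\prec I}g_J'(\psi_J(s)). \tag{11}
$$

For a split, this follows from (9). For a link step, (B3) and the difference between the two shifts give $g_v'(s)\ge g_J'(s-2^k+1)$. Monotonicity and (9) then give (11).

A *thread* is a sequence of pairs $(I,s)$ with $s\in S_I$, in which each successive pair has the form $(J,\psi_J(s))$ with $J\prec I$. It may start and end anywhere in the merge tree. Define the *age* $a_I(s)$ as one plus the largest number of link steps in a thread ending at $(I,s)$. The age is at most $D$. It measures how many levels an error at $(I,s)$ can influence.

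The key fact is that few points have large age. For every $k\ge1$,

$$
\big|\{s\in S_I:a_I(s)>R4^k\}\big|\le T/2^k+1. \tag{12}
$$

Indeed, each such point ends a thread containing the last $R4^k$ link steps on the unique merge-tree path to $I$. These steps have consecutive depths, so one of them has depth divisible by $R4^k$. That step rounds time down to a multiple of $2^k$, and this multiple determines the rest of the thread. There are at most $T/2^k+1$ such multiples.

List the ages in $S_I$ as $a^{(0)}\ge a^{(1)}\ge\cdots$. For an index $i\ge1$, choose $k$ with $T/i<2^k\le2T/i$. Then (12) gives $a^{(i)}\le R4^k\le4R(T/i)^2$. Consequently,

$$
\prod_{s\in S_I}a_I(s)\le D(4R)^T\Big(\frac{T^T}{T!}\Big)^2\le D(30R)^T. \tag{13}
$$

**Step 4: choose the precisions.** Set

$$
A_I(s)=a_I(s)\big(a_I(s)+1\big)\,h(I)\big(h(I)+1\big).
$$

By (10) and (13), $\prod_{s\in S_I}A_I(s)\le B$.

Along a thread the age never decreases, and it increases at every link step. At every other step, $h$ increases. The pairs $(a,h)$ on a thread are therefore distinct, and every thread satisfies

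$$
\sum\frac1{A_I(s)}\le\sum_{a\ge1}\sum_{h\ge1}\frac1{a(a+1)h(h+1)}=1. \tag{14}
$$

**Step 5: round upward.** If $m_I=0$, use the zero curve at any allowed scale, and put $\hat g_I=0$. Otherwise let $M_I$ be the power of two with $M_I\le m_I<2M_I$. Working up the merge tree, for $s\in S_I$ let $\hat g_I(s)$ be the smallest multiple of $\eta M_I/A_I(s)$ that is at least

$$
\max\Big\{g_I'(s),\ \sum_{J\prec I}\hat g_J(\psi_J(s))\Big\}.
$$

Let $E_I(s)$ be the largest sum of reciprocal precisions on a thread starting at $(I,s)$. Induction using (11) and $\sum_{J\prec I}m_J\le m_I$ shows that $\hat g_I(s)\le g_I'(s)+\eta m_IE_I(s)$. By (14),

$$
g_I'(s)\le\hat g_I(s)\le g_I'(s)+\eta m_I. \tag{15}
$$

Induction using (11) also shows that $\hat g_I(s)=0$ whenever $g_I'(s)=0$. The final curve is

$$
g_I^*(t)=\min\{\hat g_I(s):s\in S_I,\ s\le t\}.
$$

It is short at scale $M_I$. To see this, take $z_s=\lfloor g_I'(s)/(\eta M_I)\rfloor$. By (15), $\hat g_I(s)-\eta M_Iz_s$ is a multiple of $\eta M_I/A_I(s)$ in $[0,3\eta M_I)$. This proves property 3.

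If the minimum defining $g_I^*(t)$ is attained at $s$, then $\psi_J(s)\le t$, and so

$$
g_I^*(t)\ge\sum_{J\prec I}\hat g_J(\psi_J(s))\ge\sum_{J\prec I}g_J^*(t).
$$

Since rounding preserves zeros, (9) gives $g_I^*(\delta_j)=0$. This proves property 2, which implies (B3) and (B5).

By (9), (15) and monotonicity, $g_I'\le g_I^*\le g_I'+\eta m_I$. The lower bound gives (B4). For a singleton $\{v\}$, the curve does not drop when $x_v'(t)=0$. When $x_v'(t)\ge1$, it drops by at most

$$
c_vx_v'(t)+\eta m_v\le c_vx_v'(t)+\epsilon c_v\le(1+\epsilon)c_vx_v'(t),
$$

where we used $m_v\le uTc_v$. This is (B2), and property 1 follows. ∎

## VI. Utility Maximization over All Policies

We can now optimize admission decisions and plans together. Like $DSUM$, our algorithm works from the leaves to the root. Its states record backlog curves in place of a single remaining deadline.

Let $\Gamma$ be the set of $K$-tuples of curves that are short at a common scale from the range in Lemma 6. For each group $I$, vector $\mathbf y\in\{0,\dots,u\}^T$, and tuple $\mathbf g\in\Gamma$, we compute a utility $W(I,\mathbf y,\mathbf g)$. The vector $\mathbf y$ records the total activation counts of the links in $I$. Inequalities between tuples are pointwise.

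For a singleton $\{v\}$, the entry is $-\infty$ if (B2) fails with counts $\mathbf y$ and curves $\mathbf g$. Otherwise, if $v$ is a leaf $i$, the entry is $w_i$ when $\mathbf g$ satisfies the inequalities (B4) for $i$, and $0$ when it does not. If $v$ is internal, the entry is

$$
W(\{v\},\mathbf y,\mathbf g)=\max_{\mathbf y',\ \mathbf g'\le\mathbf g}W(\mathcal C_v,\mathbf y',\mathbf g'). \tag{16}
$$

For a larger group,

$$
W(I,\mathbf y,\mathbf g)=\max\big\{W(I',\mathbf y',\mathbf g')+W(I'',\mathbf y'',\mathbf g'')\big\}. \tag{17}
$$

This maximum is over all splits of $I$ into two groups and all states with $\mathbf y'+\mathbf y''=\mathbf y$ and $\mathbf g'+\mathbf g''\le\mathbf g$.

> **Algorithm 1: Block Plan Utility Maximization**
>
> 1. Multiply all rates by $1-\epsilon$, and replace $\tau$ by $\min\{\tau,(D+1)N/\epsilon\}$. Delete flows deeper than $\tau$ and links that no remaining flow uses. If no flow remains, return the empty set.
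> 2. List $\Gamma$. Compute $W$ from the leaves upward, treating the groups of each sibling set in order of size.
> 3. Maximize $W(\mathcal C_{\rm root},\mathbf y,\mathbf g)$ subject to $g^j(\delta_j)=0$ for all $j$.
> 4. Trace back the maximizing choices to obtain a set $\mathcal F$ and a plan.
> 5. Return $\mathcal F$ and the cyclic schedule of Lemma 4.

**Theorem 3.** *Consider any tree in the model of Section II, with arbitrary capacities, rates and utilities and a common deadline $\tau$. For every $\epsilon\in(0,1)$, a deterministic algorithm finds a set $\mathcal F$ with*

$$
\sum_{i\in\mathcal F}w_i\ge\mathrm{OPT},
$$

*together with a cyclic link schedule that, under oldest-first service, supports $\mathcal F$ at rates $(1-\epsilon)\lambda_i$ with deadline*

$$
(2+\epsilon)\tau+O(D/\epsilon).
$$

*The running time is $n^{O(\epsilon^{-6})}$ times a fixed polynomial in the input length. The implied constants are absolute.*

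*Proof.* We analyze Algorithm 1 and rescale $\epsilon$ at the end. By Lemma 1, every set that could be supported before its first step can still be supported afterward. The new instance satisfies (3).

Tracing back any finite entry allowed in the third step gives a plan for a set whose utility equals that entry. Indeed, (B2) and (B4) are checked at the singletons. Condition (B1) holds because the counts of each sibling set sum to a vector in $\{0,\dots,u\}^T$. Conditions (B3) and (B5) follow from the inequalities in (16) and (17) and the constraint at the root.

Conversely, apply Lemma 6 to an optimal set of the original instance. Its merge tree, counts and curves are one admissible sequence of choices in (16) and (17). The value selected is therefore at least $\mathrm{OPT}$. Lemma 4 supports the selected set at rates $(1-\epsilon)(1-9\epsilon)\lambda_i$ with deadline $(2+O(\epsilon))\tau+O(D/\epsilon)$.

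There are at most $n^2$ groups. By (5), there are $(u+1)^T=n^{O(\epsilon^{-4})}$ count vectors. The number of scales is polynomial in the input length. By Lemma 5, each scale contributes $n^{O(\epsilon^{-4}K)}=n^{O(\epsilon^{-6})}$ tuples. Evaluating the recurrences takes time polynomial in these quantities, and all numbers have polynomial length. Running the algorithm with a sufficiently small constant multiple of $\epsilon$, rounded down to the reciprocal of an integer, proves the theorem. ∎

Flows deeper than $\tau$ are deleted, so the deadline stretch is $O(1/\epsilon)$ on every tree. It is $2+O(\epsilon)$ whenever $D\le\epsilon^2\tau$. By scaling, the admitted flows receive their full rates if all capacities are increased by the factor $1/(1-\epsilon)$.

Both relaxations are needed in order to match $\mathrm{OPT}$.

**Theorem 4.** *Unless P = NP, no polynomial-time algorithm always returns a set of utility at least $\mathrm{OPT}$ that can be supported at the exact rates with some finite deadline. The same holds for the exact deadline with some positive rates.*

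*Proof.* For exact rates, take a knapsack instance with positive integer sizes $a_i$, values $w_i$ and budget $A$. Use a star with unit capacities, rates $a_i/A$ and deadline $2A$. By (1), a set that can be supported with a finite deadline has total size at most $A$. Any such set meets deadline $2A$ if link $i$ gets $a_i$ slots in each frame of $A$ slots. The algorithm would thus solve knapsack.

For the exact deadline, we use the theorem of Kobayashi, Lin and Swernofsky [10] that deciding whether $(a_1,\dots,a_N)$ is schedulable is NP-hard even in unary. Let $\tau=\max_ia_i$, and join flow $i$ to the root by a private path of $\tau-a_i+1$ links. Use unit rates and utilities, and capacities $\tau$.

All links except those into the root can be active in every slot. Traffic generated at time $t$ then reaches its last link at time $t+\tau-a_i$, the earliest possible time, and must cross it within $a_i$ slots. If the vector is schedulable, then $\mathrm{OPT}=N$. If it is not, the full set cannot meet deadline $\tau$ at any positive rates. So the algorithm returns all flows exactly when the vector is schedulable. ∎

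## VII. Conclusion

We showed that, for a common deadline, the optimal utility over all policies on any backhaul tree can be matched in polynomial time. The cost is an $\epsilon$ fraction of each rate and a deadline of $(2+\epsilon)\tau+O(D/\epsilon)$. Conditions based on sums of inter-scheduling times cannot give such a guarantee, since they require a stretch of $\Theta(\log\log N)$ in the worst case.

The exponent in our running time is large, and we make no claim of practical speed. We have not shown that the factor two or the additive depth term is necessary. Removing them, and obtaining a constant stretch when deadlines differ widely between flows, remain open.
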